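\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.0in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\std}{\mathrm{std}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Eapp}{\mathcal{E}_{\mathrm{app}}}
\newcommand{\Erec}{\mathcal{E}_{\mathrm{rec}}}

\title{What certified invertible residual networks can learn from a prior:\\ a barrier for all semidefinite stability certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

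\begin{document}
\maketitle

\begin{abstract}
Invertible residual networks (iResNets) regularize linear inverse problems through a Lipschitz bound. Their Bayesian analysis identifies the networks with all maps that obey this bound, but an actual network also needs a proof of the bound. We show that the size of this proof limits what the network can learn. The result covers every semidefinite certificate of the two-point Lipschitz inequality, including layerwise spectral norms, LipSDP and sums of squares, at any depth. It also covers strongly convex variational methods with semidefinite representable penalties. If any $k$ spectral coefficients of the prior and of the noise are independent, then a stable map with a certificate of size $\exp(o(k^{2/5}))$ performs asymptotically as if all coefficients were independent. Hence the known theory of diagonal architectures governs both approximation and reconstruction training. We construct an inpainting problem in $\R^n$ that a stable ReLU iResNet of polynomial size solves, whereas every map with a comparable certified constant needs a certificate of size $\exp(cn^{2/5})$ to recover a fixed share of the missing part. We prove a similar barrier for the completion of $d\times d\times d$ tensors from $d^{3/2-\beta}$ entries. As a by-product, we obtain stretched-exponential lower bounds for arbitrary semidefinite relaxations of random 3XOR. No complexity-theoretic assumption is used.
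\end{abstract}

\section{Introduction}\label{sec:intro}

A learned reconstruction method should exploit the structure of the prior, and it should be provably stable. The iResNet approach \cite{regtheory} aims at both. A network $\varphi=\Id-f$ with $\Lip(f)\le L<1$ is invertible \cite{behrmann}, and its inverse is a reconstruction map with Lipschitz constant at most $1/(1-L)$.

Arndt, Dittmer, Heilenk\"otter, Iske, Kluth and Nickel \cite{bayes} asked how much of the prior such a network absorbs in training. Under the naive Bayes assumption, i.e., for independent coefficients in the eigenbasis of the operator, they showed that fitting $\varphi$ to the operator yields an affine map. They proposed to relax this assumption and conjectured that at most second moments matter in general. Fitting $\varphi^{-1}$ to the ground truth, by contrast, yields the projection of the conditional mean onto the constraint set. These conclusions concern the set of \emph{all} $L$-Lipschitz maps, and the authors point out that corresponding guarantees for their architectures are missing.

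Without a limit on size, this idealization is now justified, because spectrally normalized networks are dense in the Lipschitz maps \cite{goujon,murari}. We show that it fails for all sizes below a stretched exponential, and that neither a new architecture nor a sharper semidefinite method for bounding Lipschitz constants repairs it.

Call a map $F$ \emph{$(K,s)$-certified} if the inequality $\|F(x)-F(x')\|^2\le K^2\|x-x'\|^2$ has a semidefinite proof of size $s$ (Definition~\ref{def:cert}). Our main result, Theorem~\ref{thm:main}, concerns inputs of which any $k$ coordinates are independent. On such inputs, every $(K,s)$-certified map is a sum of functions of at most $k/2$ coordinates, up to a relative error of order
\begin{equation}\label{eq:rate}
K\,\frac{\log^{5/6}(sk)}{k^{1/3}} .
\end{equation}
The dimension and the depth do not enter, and the marginals are arbitrary apart from a moment condition. The approximating sum does not depend on how the coordinates are coupled. Thus, dependencies of higher order are invisible to the network, even if they determine the signal completely and stably. The new ingredient of the proof is Lemma~\ref{lem:squares}. It alternates smoothing with the logistic map $W\mapsto4W(I-W)$ in order to write a smoothed positive semidefinite matrix function as a sum of squares of low degree, up to an exponentially small error.

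Section~\ref{sec:setting} defines certificates and shows that the usual stable methods have small ones. Section~\ref{sec:main} proves the main result. Section~\ref{sec:training} applies it to the two training strategies of \cite{bayes}. Section~\ref{sec:examples} presents inverse problems that are stably solvable but defeat every small certificate.

\subsection*{Related literature}

Large iResNets with normalized layers are studied numerically in \cite{arndtnickel}. Restrictions caused by layerwise normalization were observed in \cite{huster,anil}, and bounds in terms of depth appear in \cite{depth}. LipSDP \cite{fazlyab} replaces the product of the layer norms by a semidefinite program. Our bounds apply to all of these at once.

Hertrich and Loho \cite{hertrich} bound the size of monotone and input-convex networks from below by the extension complexity of polytopes. This is the closest approach to network lower bounds that we know. The link between extended formulations and factorizations is due to Yannakakis \cite{yannakakis}, with semidefinite versions in \cite{fiorini,gouveia}. For approximating constraint satisfaction problems, stretched-exponential lower bounds are known for linear programs \cite{kmr}, also on random instances \cite{bcr}, and exponential ones for the sum-of-squares hierarchy \cite{grigoriev,schoenebeck}. For arbitrary semidefinite relaxations, the best bound known to us is the quasi-polynomial worst-case bound of Lee, Raghavendra and Steurer \cite{lrs}. Barak and Moitra \cite{barakmoitra} identified the threshold $d^{3/2}$ for tensor completion within the sum-of-squares hierarchy.

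Our functional \eqref{eq:Lambda} is a form of pseudo-calibration \cite{clique}. Smoothing a matrix-valued certificate to reduce its degree was used in \cite{hopkins}. The main theorem is of the same type as Braverman's theorem that bounded independence fools shallow circuits \cite{braverman}. Decodable codes with large dual distance served in \cite{holmgren} to separate algorithms from low-degree polynomials.

\section{Problem setting and basic properties}\label{sec:setting}

Let $X=\R^n$ and let $A$ be self-adjoint with $0\preceq A\preceq\Id$. We use coordinates $x_j=\langle x,v_j\rangle$ in an orthonormal eigenbasis with eigenvalues $\sigma_j^2$. The data are $z=Ax+\eta$, where $x\sim p_X$ and $\eta\sim p_H$ are independent. The laws $p_X$ and $p_H$ need not have densities. With unlimited training data, \emph{approximation training} and \emph{reconstruction training} minimize
\begin{equation}
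\Eapp(f)=\big(\E\|x-f(x)-Ax\|^2\big)^{1/2},\qquad
\Erec(\psi)=\big(\E\|\psi(z)-x\|^2\big)^{1/2},
\end{equation}
respectively. For an iResNet, $\psi=(\Id-f)^{-1}$, but we admit other maps $\psi$ as well.

All functions below are Borel measurable, and $C,C_0,C_1,c$ denote positive absolute constants. We write $\mathbb S^r_+$ for the real positive semidefinite $r\times r$ matrices, $(a\otimes b)(x,x')=a(x)b(x')$, and $\Delta g=g(x)-g(x')$.

\begin{definition}\label{def:cert}
A \emph{scalar term} is a nonnegative function of $(x,x')$ of the form $\sum_{i=1}^4a_i\otimes b_i$, where the $a_i,b_i$ may have any sign. A \emph{matrix term of size $r$} is a function $\tr(U(x)V(x'))$ with $U(x),V(x')\in\mathbb S^r_+$. A \emph{certificate of size $s\ge1$} for a function $S$ is a representation of $S$ as the sum of a matrix term of size $r\le s$ (possibly $r=0$) and at most $s-r$ scalar terms. For $K>0$, a map $F\colon\R^n\to\R^{n'}$ is \emph{$(K,s)$-certified} if its \emph{slack}
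\begin{equation}
K^2\|x-x'\|^2-\|F(x)-F(x')\|^2
\end{equation}
has a certificate of size $s$.
\end{definition}

The functions in a certificate are arbitrary and need not be computable. Sizes add under sums. They do not grow under multiplication by a positive constant or under the substitution of a map for both arguments. Every quadratic form in two increments $\Delta a,\Delta h$ is a sum of four products, so it is a scalar term whenever it is nonnegative.

A convex set has a \emph{lift of size $r$} if it equals $\pi(\mathbb S^r_+\cap H)$ for an affine subspace $H$ and an affine map $\pi$. We recall the factorization theorem of \cite{fiorini,gouveia}.

\begin{lemma}\label{lem:lift}
If $Q\neq\emptyset$ has a lift of size $r$, there are maps $U,V$ into $\mathbb S^{r+1}_+$ such that $\ell(q)=\tr(U(\ell)V(q))$ for all $q\in Q$ and all affine functions $\ell$ that are nonnegative on $Q$.
\end{lemma}

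\begin{proof}
After passing to a face of the cone, we may assume that $H$ contains a positive definite matrix. Semidefinite duality yields $Z\succeq0$ with $\ell(\pi(Y))=\tr(ZY)+\inf_Q\ell$ for all $Y\in H$. Put $U(\ell)=Z\oplus\inf_Q\ell$ and $V(q)=Y\oplus1$, where $Y\in\mathbb S^r_+\cap H$ and $\pi(Y)=q$. Both choices can be made semialgebraic and hence Borel.
\end{proof}

\begin{lemma}[Certified maps]\label{lem:closure}
\leavevmode
\begin{enumerate}
\item[(i)] An affine $K$-Lipschitz map on $\R^n$ is $(K,n)$-certified. A layer of $n$ arbitrary $1$-Lipschitz scalar activations is $(1,n)$-certified.
\item[(ii)] If $F_i$ is $(K_i,s_i)$-certified, then $F_2\circ F_1$ is $(K_1K_2,s_1+s_2)$-certified. For maps into $\R^{n'}$, the sum $F_1+F_2$ is $(K_1+K_2,s_1+s_2+n')$-certified.
\item[(iii)] If $f\colon X\to X$ is $(L,s)$-certified with $L<1$, then $(\Id-f)^{-1}$ is $(\frac1{1-L},s+n)$-certified.
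\item[(iv)] Let $\mathcal R$ be proper, convex and lower semicontinuous, and let its epigraph have a lift of size $r$. Then $\mathrm{prox}_{\mathcal R}$ is $(1,2r+2+n)$-certified. For linear $\tilde A\colon X\to\R^m$ and $\alpha>0$, the map
\begin{equation}\label{eq:variational}
R(y)=\operatorname*{arg\,min}_{x}\ \tfrac12\|\tilde Ax-y\|^2+\tfrac\alpha2\|x\|^2+\mathcal R(x)
\end{equation}
is $(\frac1{2\sqrt\alpha},2r+2+m)$-certified.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first slack is a sum of $n$ squared increments of linear functions. The second is a sum of $n$ terms $(\Delta x_j)^2-(\Delta h_j)^2\ge0$, where $h_j$ is the $j$th activation.

(ii) The slack of the composition is $K_2^2$ times the slack of $F_1$ plus the slack of $F_2$ at $(F_1(x),F_1(x'))$. For the sum, apply
\begin{equation*}
(K_1+K_2)\Big(\frac{\|a\|^2}{K_1}+\frac{\|b\|^2}{K_2}\Big)-\|a+b\|^2=\frac{\|K_2a-K_1b\|^2}{K_1K_2}
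\end{equation*}
to $a=\Delta F_1$, $b=\Delta F_2$, and add the two slacks with weights $(K_1+K_2)/K_i$.

(iii) With $z=x-f(x)$, expanding both sides gives
\begin{equation*}
\|\Delta z\|^2-(1-L)^2\|\Delta x\|^2=\tfrac{1-L}{L}\big(L^2\|\Delta x\|^2-\|\Delta f\|^2\big)+\tfrac1L\|L\Delta x-\Delta f\|^2 .
\end{equation*}

(iv) The optimality condition for \eqref{eq:variational} is $\xi(y):=\tilde A^*(y-\tilde AR(y))-\alpha R(y)\in\partial\mathcal R(R(y))$. It yields
\begin{equation*}
\tfrac14\|\Delta y\|^2-\alpha\|\Delta R\|^2=\langle\Delta\xi,\Delta R\rangle+\|\tilde A\Delta R-\tfrac12\Delta y\|^2 .
\end{equation*}
Here $\langle\Delta\xi,\Delta R\rangle=b(y,y')+b(y',y)$ with $b(y,y')=\mathcal R(R(y'))-\mathcal R(R(y))-\langle\xi(y),R(y')-R(y)\rangle$. This is an affine function, determined by $y$ and nonnegative on the epigraph, evaluated at a point of the epigraph determined by $y'$. By Lemma~\ref{lem:lift}, $b$ is a matrix term of size $r+1$. For $R=\mathrm{prox}_{\mathcal R}$, take $\xi=y-R(y)$ and use $\|\Delta y\|^2-\|\Delta R\|^2=2\langle\Delta\xi,\Delta R\rangle+\|\Delta\xi\|^2$.
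\end{proof}

Hence the inverse of a concatenation of spectrally normalized iResNets is certified with the usual constant $\prod_i(1-L_i)^{-1}$, and with size proportional to the total number of neurons, inputs included. Part (iv) adds activations such as singular value thresholding, and penalties such as total variation and the nuclear norm.

\begin{remark}\label{rem:sdp}
Consider $N$ neurons with inputs $a_i$, outputs $h_i$ and activation slopes in $[\alpha,\beta]$. A feasible point of LipSDP with diagonal multipliers $\lambda_i\ge0$ writes the slack as $\sum_i\lambda_i(\Delta h_i-\alpha\Delta a_i)(\beta\Delta a_i-\Delta h_i)$ plus a positive semidefinite form in $(\Delta x,\Delta h)$. This is a certificate of size $n+2N$.

More generally, a sum-of-squares proof writes the slack as a sum of terms $(g\otimes h)(\sum_{i=1}^ra_i\otimes b_i)^2$, where $g,h\ge0$ and the $a_i,b_i$ are polynomials in the neuron values. Each is a matrix term with $U=g\,aa^T$ and $V=h\,bb^T$. So a proof of any degree gives a certificate whose size is at most quadratic in the total order of its Gram matrices.
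\end{remark}

\section{Certified maps under bounded independence}\label{sec:main}

Throughout this section we compare two probability measures on $\R^n$.

\begin{assumption}\label{ass:k}
The measure $\gamma=\gamma_1\otimes\dots\otimes\gamma_n$ is a product. The measure $\nu$ has the same marginal as $\gamma$ on every set of at most $k$ coordinates, where $k\ge2$.
\end{assumption}

Let $E_j$ integrate out the $j$th coordinate with respect to $\gamma_j$. Every $h\in L^2(\gamma)$ has the orthogonal Hoeffding decomposition
\begin{equation*}
h=\sum_{J\subset\{1,\dots,n\}}h_J,\qquad h_J=\prod_{j\in J}(\Id-E_j)\prod_{j\notin J}E_j\,h .
\end{equation*}
We say that $h$ has \emph{degree at most $D$} if $h_J=0$ for $|J|>D$. Equivalently, $h$ is a sum of square integrable functions of at most $D$ coordinates each. For degree at most $k/2$, such a sum is also defined $\nu$-almost everywhere, and expanding the product shows
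\begin{equation}\label{eq:iso}
\int gh\dd\nu=\int gh\dd\gamma\qquad\text{whenever $g$ and $h$ have degree at most }k/2 .
\end{equation}
In particular, the resulting element of $L^2(\nu)$ does not depend on the chosen sum. We always evaluate functions of low degree on $\nu$ in this way.

The operator $\mathsf N=\sum_j(\Id-E_j)$ is bounded on each $L^q(\gamma)$ and satisfies $\mathsf Nh_J=|J|h_J$. For $t\ge0$,
\begin{equation*}
T_t=e^{-t\mathsf N}=\prod_j\big(e^{-t}\Id+(1-e^{-t})E_j\big)
\end{equation*}
is a convex combination of partial integrations. Norms $\|\cdot\|_q$ refer to $\gamma$, and matrices carry the Frobenius norm.

The first lemma is the dual form of a known smoothing estimate; see \cite{mendelnaor} and \cite[Theorem~11]{eskenazis} for the discrete cube. Its first step is due to \cite{liskevich}. We include a proof for general product measures.

\begin{lemma}\label{lem:L4}
Let $\|h\|_4\le1$, $0<t\le1$ and $D\in\mathbb N$. There is a function $R\in L^4(\gamma)$ of degree at most $D$ with $\|T_th-R\|_4\le\exp(-Dt^{3/2}/11)$.
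\end{lemma}

\begin{proof}
We first show that $T_\zeta=e^{-\zeta\mathsf N}$ is a contraction on complex $L^4(\gamma)$ for $|\arg\zeta|\le\pi/3$. For $a,b\in\mathbb C$, put $d=a-b$ and $c_u=b+ud$. Then
\begin{equation*}
(a-b)\,\overline{(|a|^2a-|b|^2b)}=\int_0^1\big(2|c_u|^2|d|^2+\overline{c_u}^{\,2}d^2\big)\dd u .
\end{equation*}
The integrand lies in the convex cone $\{|\arg|\le\pi/6\}$. For $g\in L^4(\gamma)$, the integral $\int(\Id-E_j)g\cdot\overline{|g|^2g}\dd\gamma$ is half the expectation of the left-hand side, where $a$ and $b$ are the values of $g$ before and after resampling coordinate $j$. Hence $\int\mathsf Ng\cdot\overline{|g|^2g}\dd\gamma$ lies in the same cone. For $g_u=T_{u\zeta}g$ this gives
\begin{equation*}
\frac{\mathrm d}{\mathrm du}\|g_u\|_4^4=-4\operatorname{Re}\Big(\zeta\int\mathsf Ng_u\cdot\overline{|g_u|^2g_u}\dd\gamma\Big)\le0 ,
\end{equation*}
which proves the contraction property.

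Now let $g$ with $\|g\|_{4/3}\le1$ annihilate all $L^4$-functions of degree at most $D$. The function $\Phi(\zeta)=\int g\,T_\zeta h\dd\gamma$ is a polynomial in $e^{-\zeta}$ that is divisible by $e^{-(D+1)\zeta}$. It satisfies $|\Phi|\le1$ on the sector $|\arg\zeta|\le\pi/3$, which contains the segment $2+i[-\pi,\pi]$. The maximum principle in the variable $e^{-\zeta}$ gives
\begin{equation*}
|\Phi(\zeta)|\le e^{-(D+1)(\operatorname{Re}\zeta-2)}\qquad\text{for }\operatorname{Re}\zeta\ge2 .
\end{equation*}
Consider $\Phi(\zeta)\exp((D+1)\zeta^{3/2}/11)$ on the part of the sector with $|\zeta|\le9$. On the two rays, $\operatorname{Re}\zeta^{3/2}=0$. On the arc, $\operatorname{Re}\zeta-2\ge5/2>27/11=|\zeta|^{3/2}/11$. The function is therefore bounded by one on the boundary, and so $|\Phi(t)|\le\exp(-(D+1)t^{3/2}/11)$. By the Hahn--Banach theorem, this bounds the distance of $T_th$ from the functions of degree at most $D$.
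\end{proof}

Low-degree approximation alone does not preserve positivity on $\nu$, which may be singular with respect to $\gamma$. The next lemma builds positivity into the approximation.

\begin{lemma}[Smoothed positive functions are sums of squares]\label{lem:squares}
Let $U\colon\R^n\to\mathbb S^r_+$ satisfy $U\preceq I$. Let $0<\tau\le1$, and let $m,D\ge1$ be integers with $4^m\ge r$ and $D\ge16\,m^{5/2}\tau^{-3/2}$. Then there is a matrix function $\Sigma$ of degree at most $2D$ with
\begin{equation}
\|T_\tau U-\Sigma\|_2\le5r\,4^{-m}.
\end{equation}
If $4D\le k$, then $\Sigma\succeq0$ holds $\nu$-almost everywhere.
\end{lemma}

\begin{proof}
Put $T=T_{\tau/m}$ and define
\begin{equation}
U_0=U,\qquad W_j=TU_j,\qquad U_{j+1}=4W_j(I-W_j).
\end{equation}
Averaging preserves the bounds $0\preceq\cdot\preceq I$, and $4\lambda(1-\lambda)\in[0,1]$ for $\lambda\in[0,1]$. Thus all $U_j$ and $W_j$ lie between $0$ and $I$. Iterating $TU_j=W_j^2+\frac14U_{j+1}$ gives
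\begin{equation}\label{eq:telescope}
T_\tau U=\sum_{j=0}^{m-1}4^{-j}\,T^{m-1-j}(W_j^2)+4^{-m}U_m .
\end{equation}
The entries of $U_j$ are bounded by one, and $D(\tau/m)^{3/2}/11\ge m\log4$. Applying Lemma~\ref{lem:L4} to each entry gives a symmetric matrix function $R_j$ of degree at most $D$ such that $Z_j=W_j-R_j$ satisfies $\|Z_j\|_4\le r4^{-m}\le1$. Since $W_j^2-R_j^2=W_jZ_j+Z_jW_j-Z_j^2$, we obtain
\begin{equation*}
\|W_j^2-R_j^2\|_2\le2\|Z_j\|_2+\|Z_j\|_4^2\le3r4^{-m}.
\end{equation*}
Let $\Sigma=\sum_{j<m}4^{-j}T^{m-1-j}(R_j^2)$. It has degree at most $2D$, and \eqref{eq:telescope} bounds the error by $\frac43\cdot3r4^{-m}+\sqrt r\,4^{-m}\le5r4^{-m}$.

Finally, write $R_j$ as a sum of symmetric $L^4$-functions of at most $D$ coordinates, so that $R_j^2\succeq0$ everywhere. A partial integral of a product of two summands converges absolutely outside a $\gamma$-null set that depends on at most $2D$ coordinates. This set is also $\nu$-null. Hence every partial integral of $R_j^2$, and therefore $\Sigma$, is positive semidefinite $\nu$-almost everywhere.
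\end{proof}

Let $\Pi$ be the orthogonal projection in $L^2(\gamma)$ onto the functions of degree at most $k/2$. The formula
\begin{equation}\label{eq:Lambda}
\Lambda_\tau(a\otimes b)=\int(\Pi T_\tau a)\,b\dd\nu
\end{equation}
is bilinear, so it defines a linear functional on the algebraic tensor product $L^2(\gamma)\otimes L^2(\nu)$. It imitates the expectation under a coupling of $x\sim\gamma$ and $x'\sim\nu$ in which only a fraction of about $\tau$ of the coordinates differ. Such a coupling need not exist, but no small certificate can show this.

\begin{theorem}\label{thm:transfer}
There is $C_0\ge4$ with the following property. Let $S$ have a certificate of size $s$. Suppose that $S\le w\otimes w$, where $w\ge1$, $\|w\|_{L^4(\gamma)}\le B$ and $\|w\|_{L^2(\nu)}\le B$. Then $S\in L^2(\gamma)\otimes L^2(\nu)$, and for $\tau,\theta\in(0,1]$,
\begin{equation}
k\ge C_0\,\tau^{-3/2}\log^{5/2}(2sB/\theta)\qquad\Longrightarrow\qquad\Lambda_\tau(S)\ge-\theta .
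\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1: Removing the scalar terms.} Put $N=\lceil2B^2/\theta\rceil$ and $S'=S+N^{-1}w\otimes w$. Since $|\Lambda_\tau(w\otimes w)|\le B^2$, it suffices to prove $\Lambda_\tau(S')\ge-\theta/2$. We claim that $S'$ is a matrix term of size at most $(6sN)^5$.

Let $G$ be a scalar term of $S$, so that $\tilde G=G/(w\otimes w)$ has values in $[0,1]$. The functions $\tilde G(x,\cdot)$ span a space of dimension at most four. An Auerbach basis of this space in the supremum norm gives $\tilde G=\sum_{i=1}^4a_i\otimes b_i$ with $|a_i|,|b_i|\le1$. The $a_i$ are Borel because the coordinate functionals are linear combinations of point evaluations.

Partition $[-1,1]^4$ into $(8sN)^4$ cubes of side $\rho=1/(4sN)$. For each cube met by $a=(a_1,\dots,a_4)$, choose one preimage. Let $\hat x$ be the chosen point for the cube containing $a(x)$, and let $d_i(x)=a_i(x)-a_i(\hat x)\in[-\rho,\rho]$. Then
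\begin{equation*}
\tilde G(x,x')+4\rho=\tilde G(\hat x,x')+\frac12\sum_{i=1}^4\sum_{\pm}\big(\rho\pm d_i(x)\big)\big(1\pm b_i(x')\big).
\end{equation*}
The right-hand side is a sum of at most $(8sN)^4+8$ products of nonnegative functions. Each such product is a matrix term of size one. Multiplying by $w\otimes w$, summing over the scalar terms and adding the unused multiple of $w\otimes w$ proves the claim.

\textit{Step 2: Rescaling, as in \cite{briet}.} Write $S'=\tr(U(x)V(x'))$ with $r$ minimal. The ranges of the $U(x)$ span $\R^r$, since otherwise we could compress to their span. The same holds for $V$. Thus a finite sum of matrices $U(x_i)$ is positive definite, and $S'\le2w\otimes w$ shows that $V/w$ is bounded.

The closed convex hull $\mathcal K$ of the values of $V/w$ is therefore compact and contains a positive definite matrix. Let $V_0$ maximize the determinant on $\mathcal K$. Differentiating $\log\det$ gives $\tr(V_0^{-1}Y)\le r$ for $Y\in\mathcal K$. Moreover, $\tr(U(x)V_0)\le2w(x)$. After replacing $U$ by $\frac12V_0^{1/2}UV_0^{1/2}$ and $V$ by $2V_0^{-1/2}VV_0^{-1/2}$, we have
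\begin{equation}\label{eq:scaled}
\tr U\le w,\qquad\tr V\le2rw .
\end{equation}
In particular, $S'$ and $S$ belong to $L^2(\gamma)\otimes L^2(\nu)$.

\textit{Step 3: Positivity.} Let $m=\lceil\log_2(24r^2B^2/\theta)\rceil$ and $D=\lfloor k/4\rfloor$. By Step~1, $m\le C\log(2sB/\theta)$. So the hypotheses of Lemma~\ref{lem:squares} on $m$ and $D$ hold if $C_0$ is large enough. Put $M=2^mB$, and let $\Sigma$ be the function that the lemma provides for $M^{-1}U\mathbf 1_{\{w\le M\}}$. Since $\|U\mathbf 1_{\{w>M\}}\|_2\le\|w\|_4^2/M\le B2^{-m}$, we get
\begin{equation*}
\|T_\tau U-M\Sigma\|_2\le B2^{-m}+5rM4^{-m}\le6rB2^{-m}.
\end{equation*}
The projection $\Pi$ fixes $\Sigma$. By \eqref{eq:iso}, the same bound thus holds for $\|\Pi T_\tau U-M\Sigma\|_{L^2(\nu)}$. Now $\tr(\Sigma V)\ge0$ holds $\nu$-almost everywhere, and $\|V\|_{L^2(\nu)}\le2rB$ by \eqref{eq:scaled}. The Cauchy--Schwarz inequality gives
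\begin{equation*}
\Lambda_\tau(S')=\int\tr\big((\Pi T_\tau U)\,V\big)\dd\nu\ge-12r^2B^22^{-m}\ge-\theta/2 .\qedhere
\end{equation*}
\end{proof}

We now apply this to the slack of a certified map. Suppose that $\gamma$ has finite eighth moments and mean $\mu$, and is not a point mass. Define
\begin{equation}
\std(\gamma)=\Big(\int\|x-\mu\|^2\dd\gamma\Big)^{1/2},\qquad
\kappa(\gamma)=\frac1{\std(\gamma)}\Big(\int\|x-\mu\|^8\dd\gamma\Big)^{1/8}\ge1 .
\end{equation}

\begin{theorem}[Certified maps have low degree]\label{thm:main}
Let $F\colon\R^n\to\R^{n'}$ be $(K,s)$-certified. There is a map $P$ of degree at most $k/2$ such that
\begin{equation}\label{eq:main}
\|F-P\|_{L^2(\nu)}\le K\,e(s,k,\gamma),\qquad
e(s,k,\gamma):=C_1\,\std(\gamma)\,\frac{\log^{5/6}\big(2sk\,\kappa(\gamma)\big)}{k^{1/3}},
\end{equation}
holds simultaneously for all $\nu$ that satisfy Assumption~\ref{ass:k}, including $\nu=\gamma$.
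\end{theorem}

\begin{proof}
By translating and rescaling, we may assume $\mu=0$ and $\std(\gamma)=K=1$. Put $\kappa=\kappa(\gamma)$ and
\begin{equation*}
\tau=\big(C_0\,k^{-1}\log^{5/2}(4sk\kappa^2)\big)^{2/3}\ge1/k .
\end{equation*}
It suffices to prove $\|F-P\|_{L^2(\nu)}^2\le3\tau$. If $\tau>1$, the constant $P=F(0)$ does this.

Otherwise, let $P=\Pi T_\tau F$, and let $S$ be the slack of $F$. With $w=1+\|x\|^2$ we have $S\le\|x-x'\|^2\le w\otimes w$. As $w$ has degree one, $\|w\|_{L^2(\nu)}=\|w\|_2\le\|w\|_4\le2\kappa^2$. Theorem~\ref{thm:transfer} gives $\Lambda_\tau(S)\ge-1/k$.

On the other hand, $\Lambda_\tau(a\otimes1)=\int a\dd\gamma$, $\Lambda_\tau(1\otimes b)=\int b\dd\nu$ and $\Pi T_\tau x_j=e^{-\tau}x_j$. Expanding the squares in $S$ yields
\begin{equation*}
\Lambda_\tau(S)=2-2e^{-\tau}-\|F\|_{L^2(\gamma)}^2+2\langle P,F\rangle_{L^2(\nu)}-\|F\|_{L^2(\nu)}^2 .
\end{equation*}
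By \eqref{eq:iso}, $\|F\|_{L^2(\gamma)}\ge\|P\|_{L^2(\gamma)}=\|P\|_{L^2(\nu)}$. Hence $-1/k\le\Lambda_\tau(S)\le2\tau-\|F-P\|_{L^2(\nu)}^2$.
\end{proof}

\section{Approximation and reconstruction training}\label{sec:training}

We can now weaken the naive Bayes assumption of \cite{bayes}.

\begin{assumption}\label{ass:prior}
Any $k\ge2$ of the coefficients $x_j$ are independent, and so are any $k$ of the coefficients $\eta_j$. Both $x$ and $\eta$ have finite eighth moments, and neither $x$ nor $z$ is almost surely constant.
\end{assumption}

A bar marks quantities in the \emph{naive Bayes model}, in which $p_X$ and $p_H$ are replaced by the products of their marginals. Put $e_X=e(s,k,\bar p_X)$ and $e_Z=e(s,k,\bar p_Z)$, where $p_Z$ is the law of $z$. We compare general networks with the diagonal maps
\begin{equation}
f_j^*(x)=\min\{1-\sigma_j^2,L\}\,x_j+(1-\sigma_j^2-L)_+\,\E x_j,\qquad\psi_j^*(z)=\E(x_j\,|\,z_j).
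\end{equation}
The first is the affine solution found in \cite[Theorem~3.1]{bayes}. The second ignores all dependence between coefficients.

\begin{theorem}\label{thm:training}
Let Assumption~\ref{ass:prior} hold.
\begin{enumerate}
\item[(i)] Every $(L,s)$-certified $f$ satisfies
\begin{equation*}
|\Eapp(f)-\bar{\mathcal E}_{\mathrm{app}}(f)|\le2Le_X\qquad\text{and}\qquad\Eapp(f)\ge\Eapp(f^*)-2Le_X .
\end{equation*}
If $\Eapp(f)\le\Eapp(f^*)$, then $\|f-f^*\|_{L^2(p_X)}\le4Le_X+2\sqrt{Le_X\,\Eapp(f^*)}$.
\item[(ii)] Every $(K,s)$-certified $\psi$ satisfies
\begin{equation*}
|\Erec(\psi)-\bar{\mathcal E}_{\mathrm{rec}}(\psi)|\le2Ke_Z\qquad\text{and}\qquad\Erec(\psi)\ge\Erec(\psi^*)-2Ke_Z .
\end{equation*}
If $\Erec(\psi)\le\Erec(\psi^*)$, then $\|\psi-\psi^*\|_{L^2(p_Z)}\le4Ke_Z+2\sqrt{Ke_Z\,\Erec(\psi^*)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (ii). Any $k$ of the pairs $(x_j,z_j)$ have the same joint law in both models. Theorem~\ref{thm:main} gives one map $P$ of degree at most $k/2$ that is within $Ke_Z$ of $\psi$ in both $L^2(p_Z)$ and $L^2(\bar p_Z)$. Each term in the expansions of $\|P(z)-x\|^2$ and $\|P(z)-\psi^*(z)\|^2$ involves at most $k$ pairs, so their expectations agree in the two models. By the triangle inequality, $\Erec(\psi)$ and $\|\psi-\psi^*\|$ each change by at most $\epsilon=2Ke_Z$ between the models. The number $\mathcal E^*=\Erec(\psi^*)$ does not change.

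In the naive Bayes model, $\psi^*$ is the conditional mean. Thus
\begin{equation}\label{eq:projection}
\|\psi-\psi^*\|_{L^2(\bar p_Z)}^2\le\bar{\mathcal E}_{\mathrm{rec}}(\psi)^2-(\mathcal E^*)^2 ,
\end{equation}
which gives the lower bound. If $\Erec(\psi)\le\mathcal E^*$, the right-hand side is at most $2\epsilon\mathcal E^*+\epsilon^2$. Hence $\|\psi-\psi^*\|_{L^2(p_Z)}\le2\epsilon+\sqrt{2\epsilon\mathcal E^*}$.

The same argument proves (i), once we have the analogue of \eqref{eq:projection}. Let $\Lip(f)\le L$ and fix all coordinates except $x_j$. The function $h(x_j)=(1-\sigma_j^2)x_j-f_j(x)$ satisfies $|h(t)-h(t')|\ge(1-\sigma_j^2-L)_+|t-t'|$. Its variance is therefore at least $(1-\sigma_j^2-L)_+^2\operatorname{Var}(x_j)$. Consequently,
\begin{equation}\label{eq:affine}
\bar{\mathcal E}_{\mathrm{app}}(f)^2\ge\sum_j(1-\sigma_j^2-L)_+^2\operatorname{Var}(x_j)=\Eapp(f^*)^2 .
\end{equation}
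So $f^*$ is the projection of $\Id-A$ onto the convex set of $L$-Lipschitz maps in $L^2(\bar p_X)$. The analogue of \eqref{eq:projection} is the projection inequality.
\end{proof}

\begin{remark}
Let $\psi=(\Id-f)^{-1}$ with $\Lip(f)\le L$. By \cite[Lemma~2.1]{bayes}, the slopes of $z_j\mapsto\psi_j(z)$ lie in $[\frac1{1+L},\frac1{1-L}]$. Averaging $\psi_j$ over the other coordinates under $\bar p_Z$ preserves these bounds and, by Jensen's inequality, does not increase $\bar{\mathcal E}_{\mathrm{rec}}$. If $\psi$ is $(K,s)$-certified, it is therefore matched up to $2Ke_Z$ by a diagonal iResNet with the same $L$.
\end{remark}

\section{Inverse problems without small certificates}\label{sec:examples}

The following examples show that the restrictions in Section~\ref{sec:training} come from the certificate. Stability itself does not impose them.

\subsection{Inpainting with a bimodal prior}

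Split $x=(x_a,x_b)$ into two halves and let $Ax=(x_a,0)$. The next lemma is proved in Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
For infinitely many $n$ there are a set $\mathcal C\subset\{\pm1\}^n$ and a ReLU network $G\colon\R^{n/2}\to\R^{n/2}$ with at most $n^C$ neurons such that the following hold. Any $n/80$ coordinates of a uniform element of $\mathcal C$ are independent uniform signs. Moreover, $\Lip(G)\le160$, and $G(c_a)=c_b$ for all $c\in\mathcal C$.
\end{lemma}

For $0<\delta\le1$, let $x=c+\xi$, where $c$ is uniform on $\mathcal C$ and $\xi,\eta\sim\mathcal N(0,\delta^2\Id)$, all independent. The prior has a smooth positive density. Each marginal is a bimodal Gaussian mixture, as in the experiments of \cite{bayes}. Setting the missing half to zero has error at least $\sqrt{n/2}$.

\begin{theorem}\label{thm:inpainting}
There is an absolute constant $L_0<1$ such that the following hold for this problem.
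\begin{enumerate}
\item[(i)] There is a ReLU network $f$ with at most $n^C$ neurons and $\Lip(f)\le L_0$ such that
\begin{equation*}
\Eapp(f)\le2\delta\sqrt n,\qquad\Erec\big((\Id-f)^{-1}\big)\le\frac{3\delta}{1-L_0}\sqrt n .
\end{equation*}
\item[(ii)] Put $\epsilon=Cn^{-1/3}\log^{5/6}(sn)$. Every $(L,s)$-certified $f$ and every $(K,s)$-certified $\psi$ satisfy
\begin{equation*}
\Eapp(f)\ge(1-L-\epsilon)\sqrt{n/2},\qquad\Erec(\psi)\ge(1-K\epsilon)\sqrt{n/2}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\alpha=1/(1+160^2)$ and $f(x)=(0,(1-\alpha)x_b+\alpha G(x_a))$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\Lip(f)^2\le(1-\alpha)^2+160^2\alpha^2=1-\alpha=:L_0^2 .
\end{equation*}
For $c\in\mathcal C$ we have $c-f(c)=Ac$. Since $\Id-A-f$ is $2$-Lipschitz, $\|x-f(x)-Ax\|\le2\|\xi\|$. The inverse $\psi$ maps $Ac$ to $c$, so $\|\psi(z)-x\|\le\|A\xi+\eta\|/(1-L_0)+\|\xi\|$. Taking root mean squares proves both bounds.

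(ii) Assumption~\ref{ass:prior} holds with $k=n/80$. For $\gamma=\bar p_X$ and $\gamma=\bar p_Z$ we have $n/2\le\std(\gamma)^2\le2n$, and Minkowski's inequality gives $\kappa(\gamma)\le C$. Each missing coordinate has $\sigma_j=0$ and variance at least one, and it is independent of $z_j=\eta_j$. Hence $\Erec(\psi^*)\ge\sqrt{n/2}$, and $\Eapp(f^*)\ge(1-L)\sqrt{n/2}$ by \eqref{eq:affine}. Now apply Theorem~\ref{thm:training}; the first bound is trivial for $L\ge1$.
\end{proof}

Thus, for small fixed $\delta$, a stable iResNet of polynomial size recovers almost all of the signal. Yet reducing the squared error to $n/4$ with a $(K,s)$-certified map requires
\begin{equation}
K\log^{5/6}(sn)\ge c\,n^{1/3}.
\end{equation}
For fixed $K$ and large $n$, this means $s\ge\exp(cK^{-6/5}n^{2/5})$. For polynomial $s$, it means $K\ge n^{1/3-o(1)}$.

\begin{remark}
The priors $p_X$ and $\bar p_X$ in this example share all moments up to order $n/80$. For $L=L_0$ and small $\delta$, the affine map $f^*$ is optimal among all $L$-Lipschitz maps for $\bar p_X$, but not for $p_X$. So the second-moment conjecture of \cite{bayes} fails here for the idealized class. By Theorem~\ref{thm:training}(i), its prediction is nevertheless asymptotically correct for networks with small certificates.
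\end{remark}

\subsection{Tensor completion}

Bounded independence also occurs in standard problems. Let $x=u\otimes v\otimes w\in\R^{d\times d\times d}$ with independent uniform $u,v,w\in\{\pm1\}^d$. Include each index triple in a set $\Omega$ independently with probability $p=m/d^3$, and let $\tilde A$ be the restriction to $\Omega$. We fix $\beta\in(0,\frac12)$ and assume
\begin{equation}
40\,d\log d\le m\le d^{3/2-\beta}.
\end{equation}
The set $\Omega$ is drawn once, and the reconstruction map may depend on it in any way. Appendix~\ref{app:sampling} proves the following properties.

\begin{lemma}\label{lem:sampling}
Let $k=\lfloor d^3/(4m^2)\rfloor$. With probability tending to one as $d\to\infty$, we have $m/2\le|\Omega|\le2m$ and:
\begin{enumerate}
\item[(a)] any $k$ observed entries are independent uniform signs;
\item[(b)] all but $d^3/\sqrt m$ of the missing entries are orthogonal to every function of at most $k-1$ observed entries;
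\item[(c)] $\|x-x'\|^2\le(2/p)\|\tilde A(x-x')\|^2$ for all rank-one sign tensors $x,x'$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:tensor}
With probability tending to one, there is a map $R\colon\R^\Omega\to\R^{d\times d\times d}$ with $\Lip(R)\le\sqrt{2/p}$ that recovers every rank-one sign tensor exactly, whereas every $(K/\sqrt p,s)$-certified map $R$ satisfies
\begin{equation}
\frac{(\E\|R(\tilde Ax)-x\|^2)^{1/2}}{d^{3/2}}\ge1-o(1)-CK\,\frac{\log^{5/6}(sd)}{d^{2\beta/3}} .
\end{equation}
In particular, for $K\le d^{\beta/3}$ and $s\le\exp(d^{\beta/3})$, no such map is asymptotically better than the zero tensor.
\end{theorem}

\begin{proof}
The first assertion follows from (c) and Kirszbraun's extension theorem. By (a), Theorem~\ref{thm:main} applies to the law of $\tilde Ax$, with $\gamma$ uniform on $\{\pm1\}^\Omega$. Here $\kappa(\gamma)=1$, $\std(\gamma)\le\sqrt{2m}$, and $d^{2\beta}/8\le k\le d$ for large $d$. Hence $R$ is within $CKd^{3/2-2\beta/3}\log^{5/6}(sd)$ of a map $P$ of degree at most $k/2$. By (b),
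\begin{equation*}
\E\|P(\tilde Ax)-x\|^2\ge d^3-2m-d^3/\sqrt m=(1-o(1))\,d^3 .
\end{equation*}
The triangle inequality completes the proof.
\end{proof}

With $d^{3/2}$ entries, up to logarithmic factors, a semidefinite program of polynomial size does complete such tensors approximately \cite{barakmoitra}.

\begin{remark}
The theorem also excludes stable convex relaxations. Let a closed convex set $Q$ with a lift of size $r$ contain all rank-one sign tensors. Suppose that $\|q-x\|\le Kp^{-1/2}\|\tilde A(q-x)\|+\|x\|/4$ for all $q\in Q$ and all such tensors $x$. In \eqref{eq:variational}, take the convex indicator function of $Q$ as penalty and $\alpha=p/(16K^2)$. Comparing the minimizer $q=R(\tilde Ax)$ with $x$ gives $\|\tilde A(q-x)\|^2\le\alpha\|x\|^2$, so $\|q-x\|\le\|x\|/2$. By Lemma~\ref{lem:closure}(iv), $R$ is $(2K/\sqrt p,2r+4+|\Omega|)$-certified. Therefore $K\log^{5/6}(rd)\ge c\,d^{2\beta/3}$.
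\end{remark}

\subsection{Semidefinite relaxations}

Theorem~\ref{thm:transfer} also has a consequence that does not involve Lipschitz maps.

\begin{corollary}\label{cor:sdp}
Let $\nu$ be a distribution on $\{\pm1\}^N$ of which any $k$ coordinates are independent uniform signs. Let $Q\supset\operatorname{supp}\nu$ have a lift of size $r$, and let $\epsilon,\theta\in(0,1]$. If $k\ge C_0(2/\epsilon)^{3/2}\log^{5/2}\big(8(r+1)/(\epsilon\theta)\big)$, then
\begin{equation}
\sup_{q\in Q}\,\langle b,q\rangle>(1-\epsilon)N
\end{equation}
holds for all but a fraction $\theta$ of the vectors $b\in\{\pm1\}^N$.
\end{corollary}

\begin{proof}
Let $\gamma$ be uniform on $\{\pm1\}^N$, and let $\mathcal G$ be the set of exceptional $b$. By Lemma~\ref{lem:lift},
\begin{equation*}
S(b,q)=\mathbf 1_{\mathcal G}(b)\,\mathbf 1_{\operatorname{supp}\nu}(q)\,\big(1-\epsilon-\langle b,q\rangle/N\big)
\end{equation*}
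is a matrix term of size $r+1$, and $S\le2$. By \eqref{eq:iso} and $b_j^2=1$, we have $\Lambda_\tau(\mathbf 1_{\mathcal G}b_j\otimes q_j)=e^{-\tau}\gamma(\mathcal G)$. For $\tau=\epsilon/2$ this gives
\begin{equation*}
\Lambda_\tau(S)=(1-\epsilon-e^{-\tau})\,\gamma(\mathcal G)\le-\tfrac\epsilon2\gamma(\mathcal G).
\end{equation*}
Theorem~\ref{thm:transfer} with $w=B=2$ gives $\Lambda_\tau(S)\ge-\epsilon\theta/2$.
\end{proof}

For example, take $\Omega$ from Lemma~\ref{lem:sampling} with $m=40\,d\log d$, so that $k$ is of order $d/\log^2d$. Consider the 3XOR system $u_iv_jw_l=b_{ijl}$, $(i,j,l)\in\Omega$, with uniform $b$. An assignment satisfies the fraction $\frac12+\langle b,\tilde Ax\rangle/(2|\Omega|)$ of the equations. By Hoeffding's inequality and a union bound, the optimum is $\frac12+o(1)$ with high probability. Yet, for fixed $\epsilon>0$, any semidefinite relaxation that bounds the optimum by $1-\epsilon$ for half of all $b$ has size at least $\exp(d^{2/5-o(1)})$. This holds even if the relaxation is tailored to $\Omega$.

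\section{Discussion and outlook}

The data dependence of a stable reconstruction method is limited by the size of its stability certificate as well as by its Lipschitz constant. For certified maps, bounded independence can replace the naive Bayes assumption in the analysis of both training strategies. On such priors, reconstruction training cannot improve substantially on the coefficientwise conditional mean. This remains true when a small stable network reconstructs almost perfectly. The obstruction is independent of the optimizer and of the amount of training data.

The results have three limitations. First, they are asymptotic, with large constants, and they assume exact independence of any $k$ coordinates. They do not quantify the loss on natural images. Second, Definition~\ref{def:cert} concerns global two-point inequalities. A proof that bounds the Jacobian pointwise, or that relies on the correctness of an algorithm as in Appendix~\ref{app:code}, need not yield a small certificate. Trainable architectures based on such proofs could avoid the barrier. Third, we do not know whether the exponents in \eqref{eq:rate} are optimal. Replacing $t^{3/2}$ by a multiple of $t$ in Lemma~\ref{lem:L4} would give the rate $k^{-1/2}$, but by duality this is excluded by the counterexample in \cite{heilman}. That rate would need a different argument.

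A natural next step is to allow approximate independence, measured by the low-degree likelihood ratio. This could extend the barrier to problems with Gaussian measurements.

\appendix

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

\begin{proof}
We use the following facts on algebraic geometry codes. Over $\mathbb F_{1024}$ there are function fields of arbitrarily large genus $g$ with at least $16g+1$ rational places \cite{garcia}. Evaluating the Riemann--Roch space of a divisor of degree $a<N$ at $N$ rational places outside its support is injective. It gives a linear code with distance at least $N-a$ and dual distance at least $a-2g+2$ \cite[Section~2.2]{stichtenoth}. Up to $\lfloor(N-a-g-1)/2\rfloor$ errors can be corrected by solving linear systems of polynomial size, given precomputed matrices \cite{skorobogatov}.

Take $4g$ times one place as the divisor and evaluate at $16g$ other places. The dual distance exceeds $2g$, so any $2g$ symbols of a uniform codeword are independent and uniform. The first $8g$ symbols determine the codeword, even after $g$ errors. Writing each symbol as ten signs gives $\mathcal C\subset\{\pm1\}^n$ with $n=160g$ and the required independence. There is a Boolean circuit of polynomial size that returns $c$ from any word within Hamming distance $g$ of $c_a$. We let it return a fixed codeword whenever decoding fails, so that its output always lies in $\mathcal C$.

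Define
\begin{equation*}
G(y)=\sum_{c\in\mathcal C}\lambda_c(y)\,c_b,\qquad\lambda_c(y)=\big(1-\tfrac2g\|y-c_a\|_1\big)_+ .
\end{equation*}
The supports of the $\lambda_c$ are disjoint, so $G(c_a)=c_b$. Each summand has Lipschitz constant at most $\frac2g\cdot\frac n2=160$. Splitting a segment at the boundaries of the supports shows $\Lip(G)\le160$.

It remains to compute $G$ exactly with a small network. We use a median of shifted thresholds, a device that also appears in \cite{lu}. Put $t_j=j/(2n+2)$. For each $j=0,\dots,n$, compute the numbers
\begin{equation*}
\min\Big\{1,\Big(\frac{y_i-t_j}{t_{j+1}-t_j}\Big)_+\Big\},\qquad i=1,\dots,n/2,
\end{equation*}
and feed them into the decoding circuit, with $0$ and $1$ representing $-1$ and $1$. Implement AND by $\min$ and NOT by $u\mapsto1-u$. From the output $\hat c\in[-1,1]^n$, compute
\begin{equation*}
\lambda=\big(1-\tfrac2g\|y-\hat c_a\|_1\big)_+,\qquad G^{(j)}_i(y)=\max\{-\lambda,\min\{\lambda,(\hat c_b)_i\}\}.
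\end{equation*}
All of these operations are ReLU networks of polynomial size.

Call $j$ good if no $y_i$ lies in $(t_j,t_{j+1})$. For good $j$, the circuit receives Boolean inputs, so $\hat c\in\mathcal C$ and $G^{(j)}(y)=\lambda_{\hat c}(y)\hat c_b$. If $\lambda_c(y)>0$ for some $c$, then fewer than $g$ inputs differ from $c_a$, since each such input contributes at least $\frac12$ to $\|y-c_a\|_1<g/2$. In this case $\hat c=c$. If all $\lambda_c(y)$ vanish, then $G^{(j)}(y)=0$. Thus $G^{(j)}(y)=G(y)$ for every good $j$.

At most $n/2$ of the $n+1$ indices are not good. Hence $G(y)$ is the coordinatewise median of the $G^{(j)}(y)$, which a sorting network computes with polynomially many ReLUs.
\end{proof}

\section{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

\begin{proof}
The bounds on $|\Omega|$ follow from Chernoff's inequality. Call a nonempty set of triples \emph{even} if, in each of the three positions, every index occurs an even number of times. The product of the entries of $x$ over a nonempty set has expectation one if the set is even, and zero otherwise.

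Even sets have even cardinality $j$. Pairing equal indices in each position shows that their number is at most
\begin{equation*}
\frac{\big((j-1)!!\,d^{j/2}\big)^3}{j!}\le(jd^3)^{j/2}.
\end{equation*}
Put $\vartheta=p^2d^3=m^2/d^3\le d^{-2\beta}$, so that $\vartheta k\le\frac14$. The expected number of even subsets of $\Omega$ with at most $k$ elements is at most
\begin{equation*}
\sum_{2\le j\le k,\ j\text{ even}}(\vartheta j)^{j/2}\le\vartheta\sum_{i\ge1}2i\,4^{1-i}\le4\vartheta\to0 .
\end{equation*}
If there are no such subsets, (a) holds.

A missing entry can violate the orthogonality in (b) only if it forms an even set with at most $k-1$ elements of $\Omega$. The expected number of such entries is at most
\begin{equation*}
\frac1p\sum_{2\le j\le k,\ j\text{ even}}j\,(\vartheta j)^{j/2}\le\frac1p\sum_{i\ge1}2i\,4^{-i}\le\frac{d^3}m .
\end{equation*}
Markov's inequality gives (b).

The rank-one sign tensors form a group under entrywise multiplication. For (c), it therefore suffices to show that $\Omega$ contains at least a fraction $p/2$ of the negative entries of each of them. Write a tensor with at least one negative entry as $\pm u\otimes v\otimes w$, where the factors have $a_1,a_2,a_3\le d/2$ negative entries. Put $i=\max\{a_1,a_2,a_3,1\}$. The mean entry is $\pm\prod_l(1-2a_l/d)$, so there are at least $id^2$ negative entries. By Chernoff's inequality, the failure probability for this tensor is at most $\exp(-pid^2/8)\le d^{-5i}$. At most $2(d+1)^{3i}$ tensors have a given value of $i$, and $\sum_{i\ge1}2(d+1)^{3i}d^{-5i}\to0$.
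\end{proof}

\end{document}
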